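\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage{amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cqfd}{\hfill $\Box$\medskip}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Empirical processes of analytic interval maps\\ that contract on average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Finitely many real-analytic maps $T_i$ of a compact interval are iterated at random, with positive Lipschitz place-dependent probabilities $p_i$ such that
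\[
 \sum_i p_i(z)\,|T_ix-T_iy|\le\rho\,|x-y|\quad\mbox{for all }x,y,z,
\]
where $\rho<1$. We prove that the stationary chain always satisfies the empirical central limit theorem. Nothing is assumed about the invariant measure, and the maps may fold and overlap. The same statement is false for $C^\infty$ contractions. The main step is a dichotomy for non-constant analytic maps, and more generally for non-flat maps: either the invariant measure has finite support, or it has no atom and attracts the chain exponentially fast in Kolmogorov distance.
\end{abstract}

\section{Introduction}

Durieu \cite{Dur13} proved a central limit theorem for the empirical distribution function of iterated Lipschitz maps that contract on average. All his hypotheses but one concern the maps and their probabilities. The remaining one asks that the invariant distribution function $F$ have a modulus of continuity satisfying
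\begin{equation}\label{mod}
 w_F(\delta)\le C|\log\delta|^{-\gamma}
\end{equation}
with $\gamma>1$. It is hard to check, since $F$ is rarely known, and it already fails for some pairs of polynomials of degree at most two.

This note asks whether smoothness of the maps can replace all knowledge of $F$. For finitely many maps of a compact interval, chosen with positive Lipschitz probabilities, the answer is yes for real-analytic maps and no for $C^\infty$ maps. For non-constant analytic maps we also find that, unless the invariant measure has finite support, \eqref{mod} holds with some $\gamma>0$. This exponent can be arbitrarily small, so our limit theorem could not be obtained by lowering the value of $\gamma$ required in \cite{Dur13}.

Section \ref{2} presents the model, and Section \ref{3} collects what we use from contraction on average. Earlier work on empirical processes is recalled in Section \ref{4}. The results are stated in Section \ref{5} and proved in Section \ref{6}.

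\section{Iterated non-flat maps}\label{2}

Let $I=[0,1]$. Balls $B(x,r)$ are taken in $I$, and $|J|$ is the length of an interval $J$. Throughout, a \emph{system} consists of finitely many Lipschitz maps $T_i:I\to I$ and of Lipschitz functions $p_i:I\to(0,1]$ with sum $1$ such that, for some $\rho\in(0,1)$,
\begin{equation}\label{ca}
 \sum_i p_i(z)\,|T_ix-T_iy|\le\rho\,|x-y|\qquad(x,y,z\in I).
\end{equation}
Some of the maps may expand. We put $p_*=\min_{i,x}p_i(x)>0$. The chain $(X_n)$ and its sequence of letters $(\xi_n)$ are given by
\[
 \Prob(\xi_{n+1}=i\mid\F_n)=p_i(X_n),\qquad X_{n+1}=T_{\xi_{n+1}}X_n,
\]
where $\F_n=\sigma(X_0,\xi_1,\dots,\xi_n)$. We write $P$ for the transition operator, indicate the initial point or law by a subscript on $\Prob$ and $\E$, and set
\[
 T_{m,n}=T_{\xi_n}\circ\dots\circ T_{\xi_{m+1}},\qquad T_{n,n}=\mathrm{id}.
\]

A continuous map $T:I\to I$ is called \emph{non-flat} if each $c\in I$ has a neighborhood in $I$ on which
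\begin{equation}\label{nf}
 |Tx-Tc|=|\phi(x)|^{\ell},
\end{equation}
where $\ell\ge1$ is a real number, the \emph{order} of $c$, and $\phi$ is $C^2$ with $\phi(c)=0\ne\phi'(c)$. This is the usual condition of one-dimensional dynamics \cite{MelStr93}. Non-constant real-analytic maps of $I$ are non-flat, and so are symmetric tent maps. A point is \emph{singular} for $T$ unless $T$ is $C^2$ with non-zero derivative near it. By compactness, a non-flat map has finitely many singular points.

Much is known for independent \emph{monotone} or \emph{injective} maps. Dubins and Freedman \cite{DubFre66} obtained exponential convergence in Kolmogorov distance for monotone maps under a splitting condition. Gorodetski, Kleptsyn and Monakov \cite{GorKleMon22} proved that stationary measures of bi-Lipschitz maps with no common invariant measure are H\"older, under a moment condition; see \cite{Mon24} for logarithmic versions. For maps that fold, Hille, Horbacz, Oppelmayer and Szarek \cite{HilHorOppSza24} treat Lipschitz observables under a hypothesis of injectivity on average. Goverse and Kleptsyn \cite{GovKle26} showed that the H\"older property can fail even for locally invertible maps.

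Folding creates atoms in our setting too. The contractions $x(1-x)/2$ and $1-x(1-x)/2$ have no common invariant measure, but their stationary measure is carried by $\{0,1\}$.

\section{Consequences of contraction on average}\label{3}

From now on, $C>0$ and $\theta\in(0,1)$ are constants that may change from line to line. They never depend on the time $n$ or on the points $x,t$.

Let $\var_J$ denote total variation on an interval $J\subset I$. Applying \eqref{ca} along finer and finer partitions of $J$ shows that, for any initial law,
\begin{equation}\label{super}
 \rho^{-n}\var_J(T_{0,n})\ \mbox{ is a supermartingale starting at }|J|.
\end{equation}
In particular $\E_x|T_{0,n}I|\le\rho^n$, so some sequence of compositions converges to a constant map. Since the $p_i$ are positive, the spectral theorem of Peign\'e applies; see also \cite[Theorem 1]{Dur13} and \cite[Theorem 2.3]{LadPei17}.

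\begin{theorem}[Peign\'e \cite{Pei93}]\label{peigne}
A system has a unique invariant probability measure $\nu$, and every Lipschitz function $f$ satisfies
\[
 \|P^nf-\nu(f)\|_\infty\le C\theta^n(\|f\|_\infty+\Lip f).
\]
\end{theorem}

Let $K$ be the support of $\nu$ and $F$ its distribution function. Positivity of the $p_i$ gives $T_iK\subset K$ for all $i$.

\begin{lemma}\label{words}
\begin{enumerate}
\item[(a)] For every $\eps>0$ there is an integer $b\ge1$ such that, for each $y\in K$, some composition of exactly $b$ maps sends $I$ into $B(y,\eps)$.
\item[(b)] If $G$ is a function of $\xi_{m+1},\dots,\xi_n$ with $|G|\le1$, then $|\E_xG-\E_\nu G|\le C\theta^m$ for all $x\in I$, uniformly in $G$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.~}
(a) By compactness, $a=\inf_{y\in K}\nu(B(y,\eps/2))$ is positive. Take $b$ with $2\rho^b/\eps<a$. Then, with positive $\Prob_\nu$-probability, $X_b\in B(y,\eps/2)$ and $|T_{0,b}I|<\eps/2$.

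(b) For a word $w$, let $p_w(x)$ be the $\Prob_x$-probability that the sequence of letters begins with $w$. Telescoping the product that defines $p_w$, we get for words of any fixed length
\[
 \sum_w|p_w(x)-p_w(y)|\le\sum_{k\ge0}\E_x\sum_i|p_i(T_{0,k}x)-p_i(T_{0,k}y)|\le\frac{\sum_i\Lip p_i}{1-\rho}\,|x-y|.
\]
Now $\E_xG=P^mh(x)$ with $h=\sum_wG(w)p_w$, and Theorem \ref{peigne} applies to $h$.
\cqfd

We fix the constants $\kappa=-\frac12\log\rho$ and $R=1024$.

\begin{lemma}\label{good}
Let $J\subset I$ be an interval. Let $\sigma_1,\sigma_2,\dots$ be finite stopping times with $\sigma_{j+1}\ge\sigma_j+M$, where $e^{\kappa M}\ge512$. Call $j$ \emph{bad} if
\[
 |T_{\sigma_j,k}J|>R\,|J|\,e^{-\kappa(k-\sigma_j)}\quad\mbox{for some }k>\sigma_j .
\]
Then the number $Z$ of bad indices $j\le q$ satisfies $\Prob(Z\ge q/8)\le(3/4)^q$.
\end{lemma}

\noindent{\em Proof.~}
For $a\ge1$, let $E_{j,a}\in\F_{\sigma_{j+a}}$ be the event that $j$ is bad and that the first such $k$ lies in $(\sigma_{j+a-1},\sigma_{j+a}]$. On this event the supermartingale \eqref{super}, started at time $\sigma_j$, exceeds $R|J|\,512^{a-1}$. The maximal inequality gives $\Prob(E_{j,a}\mid\F_{\sigma_j})\le\frac12\,512^{-a}$.

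Let $j_1$ be the first bad index, and $a_1$ the integer for which $E_{j_1,a_1}$ occurs. Let $j_2$ be the first bad index $\ge j_1+a_1$, and so on. Then $Z\le\sum_{l:\,j_l\le q}a_l$. By successive conditioning, a given finite list of pairs $(j_l,a_l)$ occurs with probability at most $\prod_l\frac12\,512^{-a_l}$. Summing over the lists,
\[
 \E\,256^Z\le\Big(1+\frac12\sum_{a\ge1}2^{-a}\Big)^q=(3/2)^q .
\]
Since $256^{q/8}=2^q$, Markov's inequality gives the result.
\cqfd

\section{Empirical processes}\label{4}

The empirical process of the chain started from $\nu$ is
\[
 U_n(t)=\frac1{\sqrt n}\sum_{k=0}^{n-1}\big(1_{\{X_k\le t\}}-F(t)\big),\qquad t\in\R .
\]
Its convergence for iterated Lipschitz maps was studied by Wu and Shao \cite{WuSha04} for constant probabilities, and in \cite{Dur13} and \cite{DehDurTus14} for place-dependent ones. The last two papers build on the method of \cite{DehDurVol09} and \cite{DehDur11}. In all these works, regularity of $\nu$ is what allows one to pass from Lipschitz functions to indicators. Another approach requires $x\mapsto P(x,(-\infty,t])$ to be Lipschitz \cite[Corollary 2.5]{PhaRic21}, whereas for finitely many maps this function usually has jumps.

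We will instead estimate the dependence between the indicators directly. Put
\[
 \varphi(k)=\sup\big|\E_xG(1_{\{X_i\le s\}},1_{\{X_j\le t\}})-\E_\nu G(1_{\{X_i\le s\}},1_{\{X_j\le t\}})\big|,
\]
the supremum being over $x\in K$, $i,j\ge k$, $s,t\in\R$ and $G:\{0,1\}^2\to[-1,1]$. By the Markov property, $\varphi(k)$ dominates the coefficient $\beta_{2,X}(k)$ of \cite{DedMerRio13}. Theorem 2.1 and Corollary 2.1 of that paper, which allow $F$ to be discontinuous, therefore contain the following statement. Its first part is due to Dedecker \cite{Ded10}.

\begin{theorem}[Dedecker, Merlev\`ede and Rio \cite{DedMerRio13}]\label{dmr}
Assume that $\varphi(k)=O(k^{-1-\delta})$ for some $\delta>0$.
\begin{enumerate}
\item The process $U_n$ converges in distribution in the Skorohod space $D(\R)$ to a tight centered Gaussian process $W$, whose covariance is the absolutely convergent series
\[
 \E\,W(s)W(t)=\sum_{k\ge0}\cov(1_{\{X_0\le s\}},1_{\{X_k\le t\}})+\sum_{k\ge1}\cov(1_{\{X_k\le s\}},1_{\{X_0\le t\}}).
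\]
\item On an enlarged probability space there is a centered Gaussian process $\mathcal K$, with $\E\,\mathcal K(s,m)\mathcal K(t,n)=\min(m,n)\,\E\,W(s)W(t)$, such that for some $\alpha>0$, almost surely, $\sup_t|U_n(t)-n^{-1/2}\mathcal K(t,n)|=O(n^{-\alpha})$.
\end{enumerate}
\end{theorem}

\section{Main results}\label{5}

Recall that a system has finitely many maps and positive Lipschitz probabilities, and that it satisfies \eqref{ca}.

\begin{theorem}\label{mainthm}
Consider a system in which every map is non-flat or constant, for instance a system of real-analytic maps. Then $\varphi(k)\le C\theta^k$. Consequently, the stationary chain satisfies the empirical central limit theorem and the strong approximation of Theorem \ref{dmr}.
\end{theorem}

The theorem rests on the following dichotomy. Outside the case of finite support, the range of a long random composition is exponentially unlikely to contain any given point.

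\begin{theorem}\label{dichotomy}
Consider a system of non-flat maps. Either $K$ is finite, or $\nu$ has no atom and, for all $x\in I$, $t\in\R$ and $n\ge0$,
\begin{align}
 \Prob_x(t\in T_{0,n}I)&\le C\theta^n,\label{anti}\\
 |\Prob_x(X_n\le t)-F(t)|&\le C\theta^n.\label{kolm}
\end{align}
\end{theorem}

As a result, the maps alone determine $w_F(\delta)=\sup_t(F(t+\delta)-F(t))$ up to a power. Let $d_n$ be the smallest length of an interval $T_{i_n}\circ\dots\circ T_{i_1}(I)$.

\begin{theorem}\label{modulus}
For a system of non-flat maps with $K$ infinite,
\[
 p_*^{\,n}\le w_F(d_n)\le C\theta^n\qquad(n\ge1).
\]
In particular, \eqref{mod} holds for some $\gamma>0$. Moreover, $F$ is H\"older continuous if and only if $\inf_n d_n^{1/n}>0$, and this is the case when all orders are equal to $1$.
\end{theorem}

There is no universal exponent $\gamma$. Take $T_1x=x^2/4$ with constant probability $p<1$, together with $T_2x=(1+x)/2$ and, if desired, other non-constant analytic contractions. Then $K$ contains all the points $1-2^{-k}$, and $\nu([0,4^{1-2^n}])\ge p^n$. So \eqref{mod} forces $\gamma\le\log_2(1/p)$, which tends to $0$ as $p\to1$. Theorem \ref{mainthm} applies for every $p$.

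Finally, analyticity cannot be replaced by infinite differentiability.

\begin{theorem}\label{smooth}
There are three $C^\infty$ maps of $I$, with derivatives bounded by $1/3$ in absolute value, such that for equal probabilities $F$ is continuous and the sequence $(U_n(1/2))_{n\ge1}$ is not tight.
\end{theorem}

We do not know whether Theorem \ref{mainthm} extends to analytic maps in higher dimension, or to all piecewise monotone Lipschitz maps of $I$.

\section{Proofs}\label{6}

Most of the work goes into \eqref{anti}. For injective maps $t$ has at most one preimage, and one can argue as in \cite{DubFre66} that each block of letters has a fixed chance of removing it. With folds the preimages multiply, and they might spread over all of $K$. We cannot rule this out by bounding derivatives from below, because $\log|T_i'|$ need not be $\nu$-integrable.

Instead we follow many points of $K$ near $X_k$, at widely separated distances from it. Two observations keep them under control. A passage at distance $D$ from a singular point disturbs only the points whose distance from $X_k$ is comparable to $D$. And if the fold would send such a point onto the orbit, we can replace it by the singular point, which also belongs to $K$. Cutting at a turning point is borrowed from Hofbauer's construction \cite{Hof79}, and the separating times used below are similar in spirit to Gou\"ezel's pivotal times \cite{Gou22}.

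Until the end of the proof of Theorem \ref{dichotomy}, all the maps are non-flat.

\medskip
\noindent{\em Action on scales.~}
Let $\Gamma$ be the finite set of points \emph{of $K$} that are singular for some $T_i$. Put $D(x)=\operatorname{dist}(x,\Gamma)$, with $D\equiv1$ if $\Gamma$ is empty, and
\[
 \omega_x(s)=e^s+e^{-|s-\log D(x)|}\qquad(s\in\R),
\]
where the last term is $0$ if $D(x)=0$. The variable $s$ stands for the logarithm of a distance to $x$.

\begin{lemma}\label{local}
There is a constant $A\ge1$ with the following property. For each $i$ and each $x\in K$ there is a continuous map $\Phi=\Phi_{i,x}:\R\to\R$ with $\Phi(s)\ge A(s-1)$ for $s\le0$ and
\begin{equation}\label{expand}
 \Phi(s+u)\ge\Phi(s)+u\qquad(s\in\R,\ u\ge0),
\end{equation}
such that, whenever $Ae^s\le1$ and $y\in I$:
\begin{enumerate}
\item[(i)] if $|y-x|\le e^s$, then $\log|T_iy-T_ix|\le\Phi(s)+A\omega_x(s)$;
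\item[(ii)] if $|y-x|=e^s$ and $A\omega_x(s)\le1$, then $\log|T_iy-T_ix|\ge\Phi(s)-A\omega_x(s)$;
\item[(iii)] if $|y-x|=e^s$ and $y\in K$, then $\log|T_iy'-T_ix|\ge\Phi(s)-A\omega_x(s)$ for some $y'\in K$ in the closed segment joining $x$ and $y$.
\end{enumerate}
\end{lemma}

\noindent{\em Proof.~}
The statement gets weaker as $A$ grows, so we may fix $T=T_i$ and suppose that $e^s$ is small. All implied constants are uniform in $x$. Choose $a>0$ such that distinct points of $\Gamma$ are more than $2a$ apart, the singular points outside $K$ are at distance more than $a$ from $K$, and \eqref{nf} holds with $\phi'\ne0$ on the closed ball of radius $2a$ around each singular point of $T$.

Suppose first that $x$ is at distance at least $a$ from the singular points of $T$. Take $\Phi(s)=s+\log|T'(x)|$. Then $\log|Ty-Tx|=\Phi(\log|y-x|)+O(|y-x|)$, which gives all the claims, with $y'=y$.

Otherwise $D(x)=|x-c|<a$ for a singular point $c$ of $T$, and $c\in K$. Near $c$ we have $T=Tc+\psi\circ\phi$, where $\psi(v)=\pm|v|^\ell$ and the sign depends only on the sign of $v$. Put $u=\phi(x)$ and $h=\phi(y)-u$, so that
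\[
 |u|\asymp D(x),\qquad \log|h|=\log|y-x|+\log|\phi'(x)|+O(|y-x|).
\]
For $r>0$ let
\[
 g(r)=\max(\ell|u|^{\ell-1}r,\,r^\ell),\qquad \eta(r)=\min(r/|u|,\,|u|/r),
\]
with $g(r)=r^\ell$ and $\eta(r)=0$ if $u=0$. We take $\Phi(s)=\log g(|\phi'(x)|e^s)$. This function is piecewise linear with slopes in $\{1,\ell\}$, and $\Phi(s)\ge\ell s-O(1)$. If $r=|\phi'(x)|e^s(1+O(e^s))$, then
\begin{equation}\label{transl}
 \log g(r)=\Phi(s)+O(e^s),\qquad \eta(r)\asymp e^{-|s-\log D(x)|}.
\end{equation}
We claim that $\Delta=|Ty-Tx|=|\psi(u+h)-\psi(u)|$ satisfies
\begin{align}
 \Delta&\le g(r)(1+\eta(r))^\ell&&\mbox{if }|h|\le r,\label{up}\\
 \Delta&\ge g(r)(1-2\eta(r))^\ell&&\mbox{if }|h|=r\mbox{ and }\eta(r)\le1/3.\label{low}
\end{align}
For \eqref{up}, note that $\Delta\le(|u|+r)^\ell-|u|^\ell$, which is bounded both by $\ell r(|u|+r)^{\ell-1}$ and by $(|u|+r)^\ell$. For \eqref{low} there are two cases. If $r\le|u|/3$, then $g(r)=\ell|u|^{\ell-1}r$ and $\Delta\ge\ell r(|u|-r)^{\ell-1}$. If $|u|\le r/3$, then $g(r)=r^\ell$ because $\ell\le3^{\ell-1}$, and $\Delta\ge(r-|u|)^\ell-|u|^\ell\ge(r-2|u|)^\ell$.

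Together with \eqref{transl}, these bounds give (i) and (ii). They also give (iii), with $y'=y$, when $\eta(|h|)\le1/3$.

It remains to prove (iii) when $|u|/3<|h|<3|u|$. Then $\omega_x(s)$ is bounded below and $e^{\Phi(s)}\asymp|u|^\ell$, so it is enough to find $y'$ with $|Ty'-Tx|\ge3^{-\ell}|u|^\ell$. If $c$ lies between $x$ and $y$, take $y'=c$, for which $|Tc-Tx|=|u|^\ell$. If not, $u$ and $u+h$ have the same sign, so $\Delta\ge|h|^\ell$ and we take $y'=y$.
\cqfd

Along a trajectory in $K$, write $\omega_k=\omega_{X_k}$, $\Phi_k=\Phi_{\xi_{k+1},X_k}$ and $\Psi_{m,k}=\Phi_{k-1}\circ\dots\circ\Phi_m$, with $\Psi_{m,m}=\mathrm{id}$. Each $\Psi_{m,k}$ satisfies \eqref{expand}. Hence errors can be moved back to the initial time without growing: if $s_{l+1}\ge\Phi_l(s_l)-\zeta_l$ with $\zeta_l\ge0$ for $m\le l<k$, then by induction
\begin{equation}\label{pseudo}
 s_k\ge\Psi_{m,k}(s_m-\zeta_m-\dots-\zeta_{k-1}).
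\end{equation}

\begin{lemma}\label{tube}
Let $X_0\in K$, $m\le n$, $y\in K\setminus\{X_m\}$ and $s=\log|y-X_m|$. Put $\Lambda(k)=\Psi_{m,k}([s-3,s+3])$ and assume that
\[
 A\sum_{k=m}^{n-1}\max_{\Lambda(k)}\omega_k\le\frac12 .
\]
Then $T_{m,n}B(X_m,\eps)$ and $T_{m,n}B(y,\eps)$ are disjoint for every $\eps\le e^{s-3}$.
\end{lemma}

\noindent{\em Proof.~}
Let $a_k=A\sum_{l=m}^{k-1}\max_{\Lambda(l)}\omega_l\le\frac12$. For $k<n$, parts (i) and (ii) of Lemma \ref{local} apply at $X_k$ to every scale in $\Lambda(k)$. If $z\in B(X_m,\eps)$, then (i) and \eqref{expand} give by induction
\[
 \log|T_{m,k}z-X_k|\le\Psi_{m,k}(s-3+a_k).
\]
If $z\in B(y,\eps)$, then $\sigma=\log|z-X_m|$ lies in $[s-1,s+1]$, and (i), (ii) and \eqref{expand} give by induction
\[
 \log|T_{m,k}z-X_k|\in\Psi_{m,k}([\sigma-a_k,\sigma+a_k])\subset\Lambda(k).
\]
At time $n$ the first quantity is at most $\Psi_{m,n}(s-\frac52)$, and the second is at least $\Psi_{m,n}(s-\frac32)$, which is larger.
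\cqfd

The next lemma says that a trajectory disturbs few scales. For $\delta\in(0,1]$ put
\[
 \chi(\delta)=\delta+\nu(0<D<2\delta).
\]
Note that $\chi(\delta)\to0$ as $\delta\to0$, even if $\nu$ charges $\Gamma$. Let $\B_n(\delta)$ be the event that $0<D(X_k)<\delta$ for more than $n\chi(\delta)$ times $k<n$.

\begin{lemma}\label{count}
For $0\le k<n$, let $\Sigma_k$ be a subset of $(-\infty,2\log\delta]$ whose points are at mutual distance at least $1$. Outside $\B_n(\delta)$,
\[
 \sum_{k<n}\ \sum_{s\in\Sigma_k}\omega_k(s)\le8n\chi(\delta).
\]
\end{lemma}

\noindent{\em Proof.~}
We have $\sum_{\Sigma_k}e^s\le2\delta^2$. The sum $\sum_{\Sigma_k}e^{-|s-\log D(X_k)|}$ is always at most $4$. It vanishes if $D(X_k)=0$, and it is at most $\sum_{\Sigma_k}e^s/\delta\le2\delta$ if $D(X_k)\ge\delta$. So the total is at most $4n\delta+4n\chi(\delta)$.
\cqfd

\noindent{\em Separating times.~}
Fix $n$ and $\eps>0$. A time $m\in\{0,\dots,n\}$ is \emph{separating} if
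\begin{enumerate}
\item[(S1)] $T_{m,n}B(x,\eps)\cap T_{m,n}B(y,\eps)=\emptyset$ for some $x,y\in K$;
\item[(S2)] $|T_{m,k}I|\le Re^{-\kappa(k-m)}$ for $m\le k\le n$.
\end{enumerate}
This property depends only on $\xi_{m+1},\dots,\xi_n$. Let $S_n(\eps)$ be the number of separating times.

\begin{proposition}\label{many}
If $K$ is infinite, there are $\eps,\beta>0$ and $\delta_0,\delta_1\in(0,1]$ such that
\[
 \Prob_\nu(S_n(\eps)<\beta n)\le C\theta^n+\Prob_\nu(\B_n(\delta_0))+\Prob_\nu(\B_n(\delta_1)).
\]
\end{proposition}

\noindent{\em Proof.~}
{\em Step 1: choice of the constants.} Take $\delta_0\le1/A$ with $\chi(\delta_0)\le2^{-11}\kappa/A$. Since $K$ is infinite, it contains points $x_*\ne y_*$ such that $r=|x_*-y_*|/2$ satisfies $4rR\le\delta_0^2$. Let $J$ be the closed ball of radius $2r$ around $x_*$. For an integer $M$, define
\[
 \tau_0=0,\qquad\tau_{j+1}=\inf\{k\ge\tau_j+M:\ X_k\in B(x_*,r)\}.
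\]
By Lemma \ref{words}(a) there is $b$ such that, from any point, the chain is in $B(x_*,r)$ after $b$ steps with probability at least $p_*^b$. Thus $\E(e^{\lambda(\tau_{j+1}-\tau_j-M)}\mid\F_{\tau_j})\le2$ for some $\lambda>0$ that does not depend on $M$, and $\Prob(\tau_q>2Mq)\le(2e^{-\lambda M})^q$. Fix $M$ so large that $2e^{-\lambda M}\le\frac12$ and
\[
 H:=\kappa M/8\ge\max(7,\,|\log r|/4).
\]
Then take $\delta_1$ with $\chi(\delta_1)\le2^{-9}/(AM)$, and an integer $L\ge32M$ with $e^{-\kappa L}\le\delta_1^2$. Put $m_j=\tau_j+2L$.

We may assume $n\ge6L$. Let $q=\lfloor n/(3M)\rfloor$, so that $q\ge16$ and $n\le4Mq$. Call $j\in\{1,\dots,q\}$ \emph{good} if
\[
 |T_{\tau_j,k}J|\le\delta_0^2e^{-\kappa(k-\tau_j)}\ \ (k\ge\tau_j),\qquad
 |T_{m_j,k}I|\le Re^{-\kappa(k-m_j)}\ \ (k\ge m_j).
\]
Apply Lemma \ref{good} to $(\tau_j)$ and $J$, and then to $(m_j)$ and $I$. Outside an event of probability at most $2^{-q}+2(3/4)^q$, we have $\tau_q\le2Mq$, hence $m_q\le n$, and at least $3q/4$ indices are good. Fix such a trajectory, with $X_0\in K$, outside $\B_n(\delta_0)\cup\B_n(\delta_1)$. The rest of the proof is deterministic.

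\smallskip
{\em Step 2: companions of the orbit.} For each good $j$ we construct points $y_j(k)\in K\cap T_{\tau_j,k}J$, $k\ge\tau_j$, distinct from $X_k$. Since $X_k$ lies in the same interval $T_{\tau_j,k}J$, the scale $s_j(k)=\log|y_j(k)-X_k|$ satisfies
\begin{equation}\label{down}
 s_j(k)\le2\log\delta_0-\kappa(k-\tau_j).
\end{equation}
Start with $y_j(\tau_j)=y_*$, so that $s_j(\tau_j)\ge\log r$. Given $y_j(k)$, the bound \eqref{down} allows us to apply Lemma \ref{local}(iii) to $x=X_k$ and $y=y_j(k)$. The resulting point $y'$ is again in $K\cap T_{\tau_j,k}J$, and we set $y_j(k+1)=T_{\xi_{k+1}}y'$. By (i) and (iii),
\begin{equation}\label{err}
 |s_j(k+1)-\Phi_k(s_j(k))|\le\zeta_j(k):=A\,\omega_k(s_j(k)).
\end{equation}
As $\omega_k\le2$ on $(-\infty,0]$, we get $s_j(k+1)\ge A(s_j(k)-3)$. Iterating $2L$ times gives $s_j(m_j)\ge s_*$, where $s_*$ depends only on $A$, $r$ and $L$. We put $\eps=e^{s_*-3}$.

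\smallskip
{\em Step 3: most companions stay at separated scales.} Say that a good index $j$ is \emph{alive} at time $k\ge\tau_j$ if $\sum_{\tau_j\le l<k}\zeta_j(l)\le H$. If $j<j'$ are both alive at time $k$, then
\begin{equation}\label{gap}
 s_{j'}(k)-s_j(k)\ge2H.
\end{equation}
Indeed, at time $\tau_{j'}$ the difference is at least $\log r+\kappa M\ge4H$, by \eqref{down}. As long as it is non-negative, \eqref{expand} and \eqref{err} show that it drops by at most $\zeta_j(l)+\zeta_{j'}(l)$ at step $l$. These losses add up to at most $2H$.

By \eqref{down} and \eqref{gap}, Lemma \ref{count} applies to the scales of the living indices:
\[
 \sum_{k<n}\ \sum_{j\text{ alive at }k}\zeta_j(k)\le8An\chi(\delta_0)\le\frac{\kappa Mq}{64}=\frac{Hq}8 .
\]
A good index that is not alive at time $n$ contributes more than $H$ to this sum. Therefore at least $5q/8$ good indices are alive at time $n$. We call them \emph{survivors}.

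\smallskip
{\em Step 4: most survivors give a separating time.} Call a survivor $j$ \emph{regular} if there is a next survivor $j^+$ and $\tau_{j^+}\le\tau_j+L$. At most $1+2Mq/L\le q/8$ survivors are not regular, so at least $q/2$ are. For regular $j$ and $m_j\le k\le n$, put
\[
 \Lambda_j(k)=\Psi_{m_j,k}\big([s_j(m_j)-3,\ s_j(m_j)+3]\big).
\]
Using \eqref{pseudo}, then \eqref{gap}, then \eqref{expand} with $H\ge7$, we find
\[
 s_{j^+}(k)\ge\Psi_{m_j,k}(s_{j^+}(m_j)-H)\ge\Psi_{m_j,k}(s_j(m_j)+H)\ge\max\Lambda_j(k)+4 .
\]
This has two consequences. First, since $k-\tau_{j^+}\ge L$, \eqref{down} gives $\max\Lambda_j(k)\le-\kappa L\le2\log\delta_1$. Second, if $j'>j$ is also regular, then $j^+\le j'$, so
\[
 \max\Lambda_j(m_{j'})\le s_{j'}(m_{j'})-4=\min\Lambda_{j'}(m_{j'})-1 .
\]
By \eqref{expand}, the two intervals remain at distance at least $1$ at all later times.

We can thus apply Lemma \ref{count} with $\delta=\delta_1$, choosing in each $\Lambda_j(k)$ a point where $\omega_k$ is largest:
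\[
 \sum_{j\text{ regular}}A\sum_{k=m_j}^{n-1}\max_{\Lambda_j(k)}\omega_k\le8An\chi(\delta_1)\le\frac q{16}.
\]
At most $q/8$ terms of the outer sum exceed $\frac12$. For each of the other regular indices, Lemma \ref{tube} with $y=y_j(m_j)$ gives (S1) at time $m_j$, and (S2) holds because $j$ is good. Hence $S_n(\eps)\ge3q/8\ge\beta n$ with $\beta=1/(11M)$.
\cqfd

\begin{proposition}\label{split}
For all $\eps,\beta>0$ there are $C$ and $\theta$ such that, for every $t$,
\[
 \Prob_\nu\big(t\in T_{0,n}I,\ S_n(\eps)\ge\beta n\big)\le C\theta^n .
\]
\end{proposition}

\noindent{\em Proof.~}
We reveal the letters from the last to the first. Let $\G_m=\sigma(\xi_{m+1},\dots,\xi_n)$ and $E_m=\{t\in T_{m,n}I\}\in\G_m$, so that $E_0\subset E_1\subset\dots\subset E_n$. Take $b$ from Lemma \ref{words}(a).

Let $m\ge b$, and let $w$ be a value of $(\xi_{m+1},\dots,\xi_n)$ for which $m$ is separating. The functions $\log p_i$ are Lipschitz, so (S2) gives $\max_Ip_w\le C_0\min_Ip_w$, where $C_0>1$ depends only on the system. Hence, given $w$, each value of $(\xi_{m-b+1},\dots,\xi_m)$ has conditional probability at least $p_*^b/C_0$. By (S1), the image under $T_{m,n}$ of one of the two balls misses $t$. Some value of this block of letters sends $I$ into that ball, and then $E_{m-b}$ fails. With $\lambda=1-p_*^b/C_0\in(0,1)$, we have shown that
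\[
 \Prob_\nu(E_{m-b}\mid\G_m)\le\lambda^{1_{\{m\text{ is separating}\}}}\,1_{E_m}.
\]
For $0\le a<b$, let $Z_a$ be the number of separating times among $a+b,a+2b,\dots$. We may assume $n\ge b$. Conditioning successively on $\G_{a+b},\G_{a+2b},\dots$ gives $\E_\nu(1_{E_a}\lambda^{-Z_a})\le1$. If $S_n(\eps)\ge\beta n$, then $Z_a\ge\beta n/b-1$ for some $a$. So the probability in the statement is at most $b\lambda^{\beta n/b-1}$.
\cqfd

\noindent{\em Proof of Theorem \ref{dichotomy}.~}
Assume that $K$ is infinite. By the two propositions,
\begin{equation}\label{boot}
 \sup_t\Prob_\nu(t\in T_{0,n}I)\le C\theta^n+\Prob_\nu(\B_n(\delta_0))+\Prob_\nu(\B_n(\delta_1)).
\end{equation}
We use this bound twice. The stationary chain is ergodic and $\nu(0<D<\delta)<\chi(\delta)$, so $\Prob_\nu(\B_n(\delta))\to0$ for each $\delta$. Since $\nu(\{t\})=\Prob_\nu(X_n=t)\le\Prob_\nu(t\in T_{0,n}I)$, the measure $\nu$ has no atom.

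In particular $\nu(\Gamma)=0$. A Lipschitz function $f$ with $1_{\{D<\delta\}}\le f\le1_{\{D<2\delta\}}$ therefore satisfies $\nu(f)\le\chi(\delta)-\delta$. By Theorem \ref{peigne} there is $l\ge1$ with $P^lf\le\chi(\delta)-\delta/2$ on $I$. On $\B_n(\delta)$ we then have
\[
 \sum_{k<n}\big(f(X_{k+l})-P^lf(X_k)\big)\ge n\delta/2-l .
\]
Grouping the terms by the residue of $k$ modulo $l$ writes the left side as a sum of $l$ martingales with increments bounded by $1$. By Azuma's inequality, $\Prob_\nu(\B_n(\delta))$ decays exponentially, and hence so does the right side of \eqref{boot}.

For an arbitrary starting point, put $m=\lfloor n/2\rfloor$. Lemma \ref{words}(b) gives
\[
 \Prob_x(t\in T_{0,n}I)\le\Prob_x(t\in T_{m,n}I)\le\Prob_\nu(t\in T_{0,n-m}I)+C\theta^m,
\]
which proves \eqref{anti}.

Finally, let $i,j\ge k$ and $m=\lfloor k/2\rfloor$. The indicators $1_{\{X_j\le t\}}$ and $1_{\{T_{m,j}(0)\le t\}}$ agree unless $t\in T_{m,j}I$. By \eqref{anti} and the Markov property, this event has probability at most $C\theta^{j-m}$ for any initial law. The same holds for $i$ and $s$. The new indicators depend only on the letters after time $m$, so Lemma \ref{words}(b) yields
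\begin{equation}\label{two}
 \big|\E_xG(1_{\{X_i\le s\}},1_{\{X_j\le t\}})-\E_\nu G(1_{\{X_i\le s\}},1_{\{X_j\le t\}})\big|\le C\theta^{k/2},
\end{equation}
uniformly in $x\in I$, $s,t\in\R$, $i,j\ge k$ and $|G|\le1$. This contains \eqref{kolm}.
\cqfd

\noindent{\em Proof of Theorem \ref{mainthm}.~}
If some map is constant, with value $z$, then $P(x,\{z\})\ge p_*$ for all $x$. By Doeblin's theorem, $P^n(x,\cdot)$ converges to $\nu$ in total variation, exponentially fast and uniformly in $x$. If $K$ is finite, Theorem \ref{peigne} gives the same convergence for $x\in K$. In both cases $\varphi(k)\le C\theta^k$. In the remaining case all the maps are non-flat and $K$ is infinite, so \eqref{two} applies. We conclude by Theorem \ref{dmr}.
\cqfd

\noindent{\em Proof of Theorem \ref{modulus}.~}
Each interval $T_{i_n}\circ\dots\circ T_{i_1}(I)$ has $\nu$-measure at least $p_*^{\,n}$, and $\nu$ has no atom. This gives the lower bound. If $X_n\in[t,t+d_n]$, then the compact interval $T_{0,n}I$ meets $[t,t+d_n]$ and has length at least $d_n$, so it contains $t$ or $t+d_n$. The upper bound follows from \eqref{anti}. Together, the two bounds show that $F$ is H\"older exactly when $d_n\ge a^n$ for some $a>0$ and all $n$.

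Let $\ell$ be the largest order of a point for the maps $T_i$. There is $a>0$ such that $|T_iJ|\ge a|J|^\ell$ for all $i$ and all intervals $J$. Indeed, a short interval lies in one of finitely many neighborhoods where \eqref{nf} holds, and at least half of it lies on one side of $c$; the case of long intervals follows by reducing $a$. Hence $d_{n+1}\ge a\,d_n^{\,\ell}$. If $\ell=1$, this gives $d_n\ge a^n$. In general it gives $|\log d_n|\le C(\ell+1)^n$, so \eqref{mod} holds with $\gamma=|\log\theta|/\log(\ell+1)$.
\cqfd

\noindent{\em Proof of Theorem \ref{smooth}.~}
The chain will remember rare signs for long periods. Superposing such effects at widely separated time scales is a classical way to defeat the central limit theorem; compare \cite{Her83}.

Let $(\xi_n)_{n\in\Z}$ be independent and uniform on $\{-1,0,1\}$, and put
\[
 Z_n^k=1_{\{\xi_n=\dots=\xi_{n-k+1}=0\}},\qquad Y_n^k=\xi_nZ_{n-1}^k .
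\]
We say that there is a $k$-signal at time $n$ if $Y_n^k\ne0$. Each of its two signs has probability $3^{-k-1}$. Two $k$-signals at distinct times are incompatible if the times differ by at most $k$, and independent otherwise.

Integers $0=k_0<k_1=1<k_2<\cdots$ will be chosen below. With $L_q=3^{k_q}$, the $q$-th \emph{block} at time $n$ is
\[
 \big(Z_n^{k_{q-1}+1},\dots,Z_n^{k_q},\ Y_n^{k_q},Y_{n-1}^{k_q},\dots,Y_{n-L_q+1}^{k_q}\big).
\]
Let $V_n=(V_n^1,V_n^2,\dots)$ be the concatenation of the blocks $q=1,2,\dots$. Each digit is determined by the new letter and by digits of smaller index at the previous time:
\[
 V_n^j=g_j(\xi_n;V_{n-1}^1,\dots,V_{n-1}^{j-1})
\]
for some function $g_j:\{-1,0,1\}^j\to\{-1,0,1\}$.

\smallskip
{\em The maps.} We choose inductively numbers $0<a_j\le a_{j-1}/4$, with $a_0=1$. Once $a_1,\dots,a_{j-1}$ are chosen, the intervals
\[
 \tfrac12+a_1v_1+\dots+a_{j-1}v_{j-1}+[-a_{j-1}/3,\,a_{j-1}/3],\qquad v\in\{-1,0,1\}^{j-1},
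\]
are disjoint. For $i\in\{-1,0,1\}$, take a $C^\infty$ function $h_{i,j}:I\to[-1,1]$ equal to $g_j(i;v)$ on the interval indexed by $v$. Then take $a_j$ so small that $a_j\|h_{i,j}\|_{C^j}\le4^{-j}$ for each $i$. The maps $T_i=\frac12+\sum_ja_jh_{i,j}$ are $C^\infty$, send $I$ into itself and satisfy $|T_i'|\le1/3$.

The process $X_n=\frac12+\sum_ja_jV_n^j$ satisfies $X_n=T_{\xi_n}X_{n-1}$, so it is the stationary chain. The point $X_n$ determines $V_n$, and $X_n-\frac12$ has the sign of the first non-zero digit.

\smallskip
{\em Continuity of $F$.} The kernel $P$ sends atomic measures to atomic measures, so the atomic part of $\nu$ is invariant. By uniqueness, $\nu$ is either purely atomic or atomless. A given digit of block $q$ is non-zero with probability at most $3^{-k_{q-1}}$, so no point with infinitely many non-zero digits is an atom. By Bonferroni's inequality, each block contains a signal with probability at least $\frac23-\frac29=\frac49$. These points thus carry mass at least $\frac49$, and $\nu$ is atomless.

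\smallskip
{\em Choice of $k_q$ for $q\ge2$.} Let $G_n$ be the event that the first $q-1$ blocks vanish at time $n$. Let $G_n^-$ be the event that they do not, and that their first non-zero digit is $-1$. These events involve finitely many letters and do not depend on $k_q,k_{q+1},\dots$. Denote their probabilities by $\alpha$ and $\alpha^-$. We have $\alpha>0$, since $G_n$ occurs when all the letters involved are non-zero.

Put $n_q=L_q/3$. By the law of large numbers, we can take $k_q$ so large that $\alpha\sqrt{n_q}\ge4q$ and that, with probability at least $\frac{80}{81}$, the frequencies of $G_n^-$ and of $G_n^-\cup G_n$ over $0\le n<n_q$ are within $\alpha/4$ of $\alpha^-$ and $\alpha^-+\alpha$ respectively.

Let $E^\pm$ be the event that there is exactly one $k_q$-signal in the time interval $(-L_q,n_q)$, that it occurs in $(-2L_q/3,0]$, and that its sign is $\pm$. Summing over its position,
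\[
 \Prob(E^\pm)\ge\frac{2L_q}3\cdot\frac1{3L_q}\Big(1-\frac{4L_q}3\cdot\frac2{3L_q}\Big)=\frac2{81}.
\]
On $E^\pm$, this signal is present in block $q$ at every time $0\le n<n_q$. On $G_n$ we have $\xi_n\ne0$, so all the $Z_n^k$ vanish and the signal is the first non-zero digit. For these $n$, the event $\{X_n\le\frac12\}$ therefore coincides with $G_n^-$ on $E^+$, and with $G_n^-\cup G_n$ on $E^-$.

Whatever the later choices, $F(\frac12)$ differs by at least $\alpha/2$ from one of the numbers $\alpha^-$ and $\alpha^-+\alpha$. Hence $\Prob(|U_{n_q}(\frac12)|\ge q)\ge\frac1{81}$ for every $q\ge2$.
\cqfd

\footnotesize
\begin{thebibliography}{99}

\bibitem{Ded10}
J.~Dedecker.
\newblock An empirical central limit theorem for intermittent maps.
\newblock {\em Probab. Theory Related Fields}, 148:177--195, 2010.

\bibitem{DedMerRio13}
J.~Dedecker, F.~Merlev\`ede, and E.~Rio.
\newblock Strong approximation results for the empirical process of stationary sequences.
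\newblock {\em Ann. Probab.}, 41(5):3658--3696, 2013.

\bibitem{DehDur11}
H.~Dehling and O.~Durieu.
\newblock Empirical processes of multidimensional systems with multiple mixing properties.
\newblock {\em Stochastic Process. Appl.}, 121(5):1076--1096, 2011.

\bibitem{DehDurTus14}
H.~Dehling, O.~Durieu, and M.~Tusche.
\newblock A sequential empirical CLT for multiple mixing processes with application to $\mathcal B$-geometrically ergodic Markov chains.
\newblock {\em Electron. J. Probab.}, 19, 2014. arXiv:1303.4537.

\bibitem{DehDurVol09}
H.~Dehling, O.~Durieu, and D.~Voln\'y.
\newblock New techniques for empirical processes of dependent data.
\newblock {\em Stochastic Process. Appl.}, 119(10):3699--3718, 2009.

\bibitem{DubFre66}
L.~E. Dubins and D.~A. Freedman.
\newblock Invariant probabilities for certain Markov processes.
\newblock {\em Ann. Math. Statist.}, 37:837--848, 1966.

\bibitem{Dur13}
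O.~Durieu.
\newblock Empirical processes of iterated maps that contract on average.
\newblock {\em Statist. Probab. Lett.}, 83, 2013. arXiv:1206.4903.

\bibitem{GorKleMon22}
A.~Gorodetski, V.~Kleptsyn, and G.~Monakov.
\newblock H\"older regularity of stationary measures.
\newblock arXiv:2209.12342.

\bibitem{Gou22}
S.~Gou\"ezel.
\newblock Exponential bounds for random walks on hyperbolic spaces without moment conditions.
\newblock {\em Tunis. J. Math.}, 4:635--671, 2022.

\bibitem{GovKle26}
V.~P.~H. Goverse and V.~Kleptsyn.
\newblock Atomic physical measures for non-invertible random dynamical systems.
\newblock arXiv:2607.11421.

\bibitem{Her83}
N.~Herrndorf.
\newblock Stationary strongly mixing sequences not satisfying the central limit theorem.
\newblock {\em Ann. Probab.}, 11:809--813, 1983.

\bibitem{HilHorOppSza24}
S.~C. Hille, K.~Horbacz, H.~Oppelmayer, and T.~Szarek.
\newblock Proximality, stability, and central limit theorem for random maps on an interval.
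\newblock arXiv:2408.07398.

\bibitem{Hof79}
F.~Hofbauer.
\newblock On intrinsic ergodicity of piecewise monotonic transformations with positive entropy.
\newblock {\em Israel J. Math.}, 34:213--237, 1979.

\bibitem{LadPei17}
F.~Ladjimi and M.~Peign\'e.
\newblock Iterated function systems with place dependent probabilities and application to the Diaconis-Friedman's chain on $[0,1]$.
\newblock arXiv:1707.07237.

\bibitem{MelStr93}
W.~de~Melo and S.~van Strien.
\newblock {\em One-dimensional dynamics}.
\newblock Springer-Verlag, Berlin, 1993.

\bibitem{Mon24}
G.~Monakov.
\newblock Log-H\"older regularity of stationary measures.
\newblock Preprint, 2024.

\bibitem{Pei93}
M.~Peign\'e.
\newblock Iterated function systems and spectral decomposition of the associated Markov operator.
\newblock In {\em Fascicule de probabilit\'es}, Publ. Inst. Rech. Math. Rennes. Univ. Rennes I, 1993.

\bibitem{PhaRic21}
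N.~Phandoidaen and S.~Richter.
\newblock Empirical process theory for nonsmooth functions under functional dependence.
\newblock arXiv:2108.08512.

\bibitem{WuSha04}
W.~B. Wu and X.~Shao.
\newblock Limit theorems for iterated random functions.
\newblock {\em J. Appl. Probab.}, 41(2):425--436, 2004.

\end{thebibliography}

\end{document}
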